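# Exponential settling time of symmetric memoryless bearing-only laws in speed-limited acyclic formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter proves lower bounds on the time that an acyclic leader-follower formation needs to settle. They hold for all memoryless, mirror-symmetric bearing-only laws with speed at most $\kappa$ under which one follower can track any leader velocity of norm below $\beta<\kappa$. First, a planar formation of $n$ agents with bounded edge lengths is constructed. Under every such law, a unit error of one follower starts a collision-free solution that takes time $e^{\Omega(n)}$ to settle. Second, consider laws that also have one-sided limiting speeds at the target and may use the desired distances. For leaders at rest, the optimal worst-case settling time at depth $D$ is exactly $(2^D-1)/\kappa$ per unit of initial error. For moving leaders, the exponential growth rate is determined within a factor of two.

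**Index Terms:** bearing-only measurements, formation control, directed acyclic graph, settling time, lower bounds

## I. Introduction

Bearing-only formation control lets a team of agents hold a shape by observing only the directions to their neighbors. Stationary formations were stabilized over undirected graphs in [2] and over acyclic graphs in [3]. Leaders with constant velocity were treated in [4]. Trinh and Ahn [1] showed that an acyclic formation can track an unknown, bounded, time-varying velocity exactly after a finite time. Their first law is a static function of the bearings, and their second law uses communication. Later designs handle unknown disturbance bounds [5] and Euler–Lagrange agents [6], or prescribe the asymptotic rate under persistent excitation [7].

The proof in [1] is an induction in which a follower is only guaranteed to make progress after its neighbors have settled. The resulting estimate depends on how far the follower has wandered in the meantime. It is natural to ask whether a better law would make the settling time proportional to the depth of the graph, or at least polynomial in the number of agents.

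The closest negative results concern string instability. Linear vehicle strings amplify disturbances [8], [9], and Farnam and Sarlette [10] proved polynomial error growth for a large class of nonlinear discrete-time controllers. Large transients in cascades are also familiar as peaking [11]. Amplification by itself does not imply slow convergence: in a chain of identical stable linear stages the errors are at most $C^ne^{-at}$, so any fixed tolerance is met in time $O(n)$. For distributed averaging, Olshevsky and Tsitsiklis [12] proved a quadratic time bound for smooth updates with a scalar state. We know of no earlier superpolynomial lower bound on settling time in bearing-only formation control.

This letter answers the question negatively for speed-limited laws that, like the first law of [1], have no memory and commute with coordinate reflections. The obstruction comes from the ability to track an unknown velocity. A follower with this ability must chase its *apparent* target at speed at least $\beta$, however small its bearing error is. A suitable geometry keeps the apparent target ahead of the follower for almost as long as its predecessor is unsettled. The follower must then travel back, so the delays multiply.

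Theorem 1 gives an exponential lower bound in a formation with bounded edge lengths. Theorem 2 shows that, for leaders at rest and under a mild regularity condition, the worst case allowed by the induction of [1] is exactly the best that can be guaranteed. A small-error bound of order $2^D$ also holds for the unsaturated law of [1].

Section II states the model and the problems. Section III constructs the slow formation, and Section IV studies the optimal worst-case time. Numerical examples and conclusions follow in Sections V and VI.

## II. Preliminaries and problem formulation

### A. Preliminaries

*1) Notations:* The agents move in $\mathbb R^d$, $d\ge2$. The first two coordinate vectors are $e_1,e_2$, and $(x,y)$ stands for $xe_1+ye_2$. For a unit vector $g$, let $P_g=I_d-gg^\top$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

*2) Graph theory:* As in [1], the first $l\ge3$ vertices of the graph $\mathcal G$ are leaders. Every other vertex $i$ is a follower and has a set $\mathcal N_i$ of at least three earlier vertices as neighbors. Leaders have depth $0$. The depth of a follower is one more than the largest depth of its neighbors. The depth of $\mathcal G$ is the largest depth of a vertex.

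*3) Differential inclusions:* A solution of $\dot x\in\mathcal F(t,x)$ is an absolutely continuous function that satisfies the inclusion almost everywhere. Suppose that, on an open domain, $\mathcal F$ is bounded and has a closed graph and nonempty convex values. Then a solution starts at every point and can be continued until it leaves every compact subset of the domain [13, §7].

### B. Problem formulation

A *formation* is a graph $\mathcal G$ together with distinct desired positions $p_i^*$, such that the desired positions of each follower's neighbors are not collinear. The desired positions translate with a continuous velocity $v(t)$, where $\|v(t)\|<\beta$. The leaders satisfy $p_i=p_i^*$. Write

$$\tilde p_i=p_i-p_i^*,\qquad z_{ij}^*=p_j^*-p_i^*,\qquad g_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad g_{ij}^*=\frac{z_{ij}^*}{\|z_{ij}^*\|}.$$

The desired bearings of a follower are not all parallel. By induction on the depth, all bearings are therefore correct if and only if $\tilde p=0$.

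The followers are single integrators. To allow discontinuous feedback, a law is written as

$$\dot p_i\in\mathcal U_i(g_i),\qquad g_i=(g_{ij})_{j\in\mathcal N_i}.\tag{1}$$

For example, $\mathcal U_i$ may be the Filippov regularization of a function of the bearings, or it may arise from setting $\operatorname{sign}(0)=[-1,1]$ as in [1]. The maps $\mathcal U_i$ may be designed with full knowledge of the desired formation. The lower bounds thus also cover laws that know only the desired bearings.

Fix $\kappa>\beta>0$. A law is *admissible* if it satisfies the following assumptions.

**Assumption 1 (speed limit).** Each $\mathcal U_i$ has a closed graph and nonempty convex values contained in the ball of radius $\kappa$.

**Assumption 2 (one follower can track).** Suppose that the neighbors of follower $i$ stay at their desired positions and that $v$ is constant with $\|v\|<\beta$. Then $\tilde p_i=0$ is a Lyapunov stable equilibrium of $\dot{\tilde p}_i\in\mathcal U_i(g_i)-v$, and there is no other collision-free equilibrium.

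**Assumption 3 (mirror symmetry).** Let $S$ be a sign matrix and let $i,i'$ be followers, possibly equal. Let $\pi:\mathcal N_i\to\mathcal N_{i'}$ be a bijection with $z^*_{i'\pi(j)}=Sz^*_{ij}$ for all $j$. Then $\mathcal U_{i'}(g')=S\,\mathcal U_i(g)$ whenever $g'_{\pi(j)}=Sg_j$ for all $j$.

Assumption 2 is weaker than the finite-time stability established for the first follower in [1]. Assumption 3 holds when all followers use one formula that ignores the labels of the neighbors and is built from projections, norms and componentwise odd functions.

For $R>0$ and $0\le b<\beta$, the *settling time* $T(R,b)$ is the supremum of the times $t$ for which some collision-free solution on $[0,t]$ satisfies

$$\max_i\|\tilde p_i(0)\|\le R,\qquad \|v(\cdot)\|\le b,\qquad \tilde p(t)\ne0.$$

As usual for discontinuous feedback, this is a worst case over solutions.

**Problem 1.** For formations with bounded edge lengths, decide whether admissible laws can keep $T(1,b)$ polynomial in the number of agents.

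**Problem 2.** Find the smallest ratio $T(R,b)/R$ that can be guaranteed for all formations of a given depth.

## III. Exponential settling time with bounded edge lengths

### A. Proposed formation

Fix $b\in[0,\beta)$, a gain $\lambda\ge3$ and an offset $\delta\in[0,1]$. Define $w^\pm=(-1,\pm1)$ and

$$\mu=\frac{\beta-b}{3\kappa},\qquad \ell=\frac{4\lambda}{\mu},\qquad s=\frac{4-\delta}{\mu},\qquad \Delta=\frac{4(\lambda-1)+\delta(1+\mu)}{\mu}.$$

Then $\mu<1/3$, $s>9$ and $\Delta>24$.

The formation has stages $k=0,\dots,m$. Each stage $k\ge1$ has the six agents listed below. Positions are given in the frame that moves with the leaders.

| Agent | Desired position | Neighbors |
|---|---|---|
| apex $O_k$ | $o_k=k(\Delta,-\delta)$ | $O_{k-1},A_{k-1}^+,A_{k-1}^-$ |
| posts $A_k^\pm$ | $o_k+2w^\pm$ | $O_{k-1},A_{k-1}^+,A_{k-1}^-$ |
| wing $H_k^+$ | $o_k+4w^+$ | $O_k,A_k^+,F_{k-1}$ |
| wing $H_k^-$ | $o_k+4w^-$ | $O_k,A_k^-,H_k^+$ |
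| runner $F_k$ | $o_k+\ell e_1$ | $O_k,H_k^+,H_k^-$ |

Stage $0$ consists of the three leaders $O_0,H_0^\pm$ and the runner $F_0$, placed by the same formulas. In the neighbor lists, $A_0^\pm$ means $H_0^\pm$. There are $6m+4$ agents, and the depth is $3m+1$. The value of $\Delta$ is chosen so that

$$p^*_{F_{k-1}}-p^*_{H_k^+}=s\,(1+\mu,-\mu).\tag{2}$$

When $F_{k-1}$ is displaced by $xe_1$, the wings of stage $k$ keep their bearings by moving outward by $\mu xw^\pm$. The runner $F_k$ then sees a larger triangle, and its apparent target is displaced by $\lambda xe_1$. The offset $\delta$ puts the runners in separate lanes.

### B. Settling-time analysis

*1) A single follower:* A follower is called *axial* if it has exactly three neighbors, with desired displacements

$$-q^*h\,a+h\,a',\qquad -q^*h\,a-h\,a',\qquad -\ell' a.$$

Here $a,a'$ are distinct coordinate vectors and $q^*,h,\ell'>0$. The runners are axial, with $a=e_1$, $h=4$, $\ell'=\ell$ and $q^*=1+\ell/4$. For an axial follower $i$, define

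$$g(q)=\Big(\frac{-qa+a'}{\sqrt{1+q^2}},\ \frac{-qa-a'}{\sqrt{1+q^2}},\ -a\Big),\qquad I(q)=\{u\in\mathbb R:\ ua\in\mathcal U_i(g(q))\}.$$

The follower measures $g(q)$ whenever its first two neighbors are mirror images about its axis and the third lies behind it on the axis. The number $q$ is the follower's distance ahead of the pair, divided by the half-width of the pair.

**Lemma 1.** Under an admissible law, $I$ has a closed graph, and its values are nonempty intervals in $[-\kappa,\kappa]$. With $q_{\min}=q^*-\ell'/h$,

$$I(q)\subset[\beta,\kappa]\ \text{ for }q_{\min}<q<q^*,\qquad I(q)\subset[-\kappa,-\beta]\ \text{ for }q>q^*.$$

*Proof:* The sign matrix $S=2aa^\top-I_d$ exchanges the first two neighbors and fixes the third. By Assumption 3, it preserves $\mathcal U_i(g(q))$. If $u$ belongs to this convex set, so does $(u+Su)/2=aa^\top u$. Hence $I(q)\neq\emptyset$. The rest of the first statement follows from Assumption 1.

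Suppose that the neighbors are at their desired positions and $\tilde p_i=xa$ with $x>-\ell'$. The follower then measures $g(q^*+x/h)$. If $x\ne0$ and $I(q^*+x/h)$ contained some $u\in(-\beta,\beta)$, then $xa$ would be an equilibrium for $v=ua$. Assumption 2 excludes this.

Thus, for $q>q_{\min}$ and $q\ne q^*$, the interval $I(q)$ lies either in $[\beta,\kappa]$ or in $[-\kappa,-\beta]$. Since the graph is closed, each alternative holds on a relatively closed set of values of $q$. By connectedness, a single alternative holds throughout $(q_{\min},q^*)$, and a single one holds throughout $(q^*,\infty)$.

Suppose that the sign on one of these intervals is opposite to the one claimed. Then solutions of $\dot x\in I(q^*+x/h)$ that start arbitrarily close to $0$ reach $|x|=\ell'/2$. This contradicts stability for $v=0$. ∎

The next lemma bounds the error $x$ of a follower that chases an apparent target $w$.

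**Lemma 2.** Let $\nu,c>0$ and $R,\tau\ge0$. Let $x$ and $w$ be functions on a time interval starting at $0$, with $x$ absolutely continuous and $x(0)=R$. Suppose that $\dot x\ge-c$ almost everywhere, and that $\dot x\ge\nu$ almost everywhere on $\{x<w\}$.

1. If $w\ge0$, then $x\ge0$.
2. If $w(t)\ge R+\nu t$ for $0<t\le\tau$, then on the whole interval

$$x(t)\ge\min\{R+\nu t,\ c(T-t)\},\qquad T=\Big(1+\frac\nu c\Big)\tau+\frac Rc .$$

*Proof:* Suppose that $x(t_1)<R+\nu t_1$ for some $t_1\le\tau$. Let $t_0<t_1$ be the last earlier time at which $x(t_0)=R+\nu t_0$. On $(t_0,t_1]$ one has $x<w$, so $x(t_1)\ge x(t_0)+\nu(t_1-t_0)$, a contradiction. Hence $x(t)\ge R+\nu t$ for $t\le\tau$. For $t\ge\tau$,

$$x(t)\ge R+\nu\tau-c(t-\tau)=c(T-t).$$

This proves statement 2. Statement 1 follows by the same last-time argument, with $0$ in place of $R+\nu t$. ∎

*2) The $n$-agent formation:* Let $I_k$ be the map $I$ of runner $F_k$. Let $v=-\varsigma b\,e_1$ with $\varsigma\in\{+1,-1\}$. Set $x_{-1}\equiv0$ and consider the scalar cascade

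$$\dot x_k\in I_k(q_k)+\varsigma b,\qquad q_k=1+\frac{\ell+x_k}{4+\mu x_{k-1}},\qquad k=0,\dots,m.\tag{3}$$

If all $x_k>-1$, then $q_k>1=q_{\min}$. Moreover, since $\mu\ell=4\lambda$,

$$q_k-q^*=\frac{x_k-\lambda x_{k-1}}{4+\mu x_{k-1}}.\tag{4}$$

**Lemma 3.** Under an admissible law, every solution of (3) with all $x_k>-1$ gives a solution of (1) through

$$\tilde p_{O_k}=\tilde p_{A_k^\pm}=0,\qquad \tilde p_{H_k^\pm}=\mu x_{k-1}w^\pm,\qquad \tilde p_{F_k}=x_ke_1.\tag{5}$$

*Proof:* By Assumption 2, $\mathcal U_i(g_i^*)$ contains every vector of norm less than $\beta$. A follower therefore satisfies (1) whenever its bearings are correct and its speed is less than $\beta$. This covers the apexes and the posts.

Each wing stays on the ray from its apex through its post, beyond the post. These two bearings are thus correct. The bearing from $H_k^-$ to $H_k^+$ is always $e_2$. By (2),

$$p_{F_{k-1}}-p_{H_k^+}=(s+x_{k-1})(1+\mu,-\mu),\tag{6}$$

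so the remaining bearing of $H_k^+$ is also correct. Since $|\dot x_{k-1}|\le2\kappa$, the speed of a wing is at most $b+2\sqrt2\,\kappa\mu<\beta$. The wings therefore satisfy (1).

Finally, the wings of stage $k$ have half-width $4+\mu x_{k-1}$, and $F_k$ is at distance $\ell+x_k+4+\mu x_{k-1}$ ahead of them. So $F_k$ measures $g(q_k)$. Its velocity $(\dot x_k-\varsigma b)e_1$ is allowed by (3). ∎

**Theorem 1.** Let $1<\rho<\frac{\kappa+\beta}{\kappa-\beta}$. There are constants $b\in(0,\beta)$ and $C$ with the following property. For every $m\ge1$ there is a planar formation with $n=6m+4$ agents, three leaders, three neighbors per follower and desired edge lengths in $[2,C]$. Let its leaders move with velocity $-be_1$, let its first follower start with error $e_1$, and let all other initial errors be zero. Then every admissible law has a solution on $[0,\infty)$ such that:

1. any two agents stay at least $1/m$ apart, and the neighbors of a follower are never collinear;
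2. the error of the last follower is nonzero for $0<t<\rho^m/\kappa$;
3. the error of the last follower reaches a norm of at least $\beta\rho^m/(\kappa+\beta)$.

In particular, $T(1,b)\ge\rho^{(n-4)/6}/\kappa$ for every admissible law.

*Proof:* Put $\nu=\beta+b$ and $c=\kappa-b$. Choose $b<\beta$ close to $\beta$ and $\lambda\ge3$ large, so that

$$\bar\rho:=\frac{\lambda(\nu+c)}{\nu+\lambda c}\ge\rho .\tag{7}$$

Use the formation of Section III-A with $\delta=1/m$. Its edge lengths lie in $[2,C]$, with $C$ independent of $m$.

Take $\varsigma=1$, $x_0(0)=1$, and $x_k(0)=0$ for $k\ge1$. Solve (3) successively in $k$. By Lemma 1 and (4), $\dot x_k\ge-c$ almost everywhere, and $\dot x_k\ge\nu$ almost everywhere on $\{x_k<\lambda x_{k-1}\}$. Lemma 2 with $w=\lambda x_{k-1}$ gives $x_k\ge0$ by induction. The derivatives are bounded, so the solution exists for all time. Lemma 3 turns it into a solution of (1).

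We prove by induction that

$$x_k(t)\ge\min\{\nu t,\ c(T_k-t)\},\qquad T_k=\bar\rho^{\,k}/c.\tag{8}$$

For $k=0$, this follows from $x_0(t)\ge1-ct$. Assume (8) for $k-1$, and let $\tau=\lambda cT_{k-1}/(\nu+\lambda c)$. For $t\le\tau$,

$$\lambda x_{k-1}(t)\ge\min\{\lambda\nu t,\ \lambda c(T_{k-1}-t)\}\ge\nu t.$$

Lemma 2 with $R=0$ now gives (8), because $(1+\nu/c)\tau=\bar\rho\,T_{k-1}$.

The right-hand side of (8) is positive on $(0,T_k)$, and its maximum is $\nu\bar\rho^{\,k}/(\kappa+\beta)$. Taking $k=m$ proves statements 2 and 3.

For statement 1, work in the frame of the leaders. The apex and the runner of stage $k$ stay on the line $y=-k/m$, at least $\ell$ apart. These lines are $1/m$ apart and lie in the strip $-1\le y\le0$. The upper posts and wings have $y\ge1$, and the lower ones have $y\le-2$. The upper post and wing of stage $k$ stay on the line $x+y=k(\Delta-\delta)$, and the lower ones stay on $x-y=k(\Delta+\delta)$. Distinct lines of either family are more than $1$ apart, and each wing is at least $2\sqrt2$ from its post. This proves the distance bound.

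The neighbors of $H_k^+$ are not collinear, because (6) is nonzero and not parallel to $w^+$. The neighbors of every other follower are an apex and one further point on each of its two rays, so they are not collinear either. ∎

**Remark 1.** In the communication setting of [1], desired positions can be forwarded along the graph. A follower that knows $p_i$ and $p_i^*$ removes a unit error within time $1/(\kappa-b)$, whatever $n$ is. Theorem 1 therefore separates admissible laws from that setting by a factor exponential in $n$, at the same speed limit.

**Remark 2.** Letting the runners wait does not remove the growth. Consider any controller, with or without memory, that produces a motion of the form (5) from the initial state of Theorem 1, with speeds at most $\kappa$. Suppose that $F_k$ stands still or advances whenever $x_k<\lambda x_{k-1}$. The proof of (8) then applies with $\nu=b$, and the factor $\bar\rho$ is still greater than $1$.

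## IV. Optimal worst-case settling time at a given depth

### A. Proposed control law

The upper bound uses triangulation, as in the target-point formula of [1], followed by pure pursuit. Let

$$M_i=\sum_{j\in\mathcal N_i}P_{g_{ij}},\qquad \xi_i=\operatorname{adj}(M_i)\sum_{j\in\mathcal N_i}P_{g_{ij}}z_{ij}^*,$$

where $\operatorname{adj}$ is the adjugate. Define

$$\mathcal U_i(g_i)=\begin{cases}\{-\kappa\,\xi_i/\|\xi_i\|\},&\xi_i\ne0,\\ \{u:\|u\|\le\kappa\},&\xi_i=0.\end{cases}\tag{9}$$

This law measures only bearings, but it uses the desired distances as parameters.

The sharp lower bound needs one further condition. An admissible law is *regular* if, for every axial follower, there are numbers $\sigma^+$ and $\sigma^-$ such that

$$\lim_{q\uparrow q^*}\operatorname{dist}(\sigma^+,I(q))=0,\qquad \lim_{q\downarrow q^*}\operatorname{dist}(-\sigma^-,I(q))=0.$$

By Lemma 1, $\sigma^\pm\in[\beta,\kappa]$. Every semialgebraic admissible law is regular, because the bounded semialgebraic function $\min I(q)$ has one-sided limits.

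Problem 2 is made precise by defining

$$W_D(b)=\sup_{\substack{\text{formations of}\\ \text{depth}\,\le D}}\ \ \inf_{\substack{\text{regular}\\ \text{admissible laws}}}\ \ \sup_{R>0}\ \frac{T(R,b)}{R}.$$

Note that the law is chosen after the formation. Throughout this section,

$$\Lambda=\frac{2\kappa}{\kappa-b}.$$

### B. Settling-time analysis

The next lemma is the induction of [1], carried out under a speed limit.

**Lemma 4.** The law (9) is admissible and regular. On a formation of depth at most $D$, it gives

$$T(R,b)\le R\,\frac{\Lambda^D-1}{\kappa+b}.$$

*Proof:* Assumption 1 holds because $\xi_i$ is continuous in $g_i$. A sign matrix $S$ transforms $M_i$ into $SM_iS$ and $\xi_i$ into $S\xi_i$, which gives Assumption 3.

Suppose that the neighbors of $i$ have zero error. Then $P_{g_{ij}}(z_{ij}^*-\tilde p_i)=0$ for every $j\in\mathcal N_i$, and hence $\xi_i=\det(M_i)\,\tilde p_i$. The neighbors are not collinear, so $\det M_i>0$. Thus $\dot p_i=-\kappa\tilde p_i/\|\tilde p_i\|$ whenever $\tilde p_i\ne0$. This gives Assumption 2 and regularity. It also shows that $\|\tilde p_i\|$ decreases at rate at least $\kappa-b$ until it vanishes, and then stays zero.

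Suppose now that all agents of depth less than $k$ have settled by time $T_{k-1}$, where $T_0=0$. At that time every error is at most $R+(\kappa+b)T_{k-1}$. The agents of depth $k$ therefore settle by

$$T_k=T_{k-1}+\frac{R+(\kappa+b)T_{k-1}}{\kappa-b}=\Lambda T_{k-1}+\frac R{\kappa-b}.$$

Since $(\kappa-b)(\Lambda-1)=\kappa+b$, this recursion gives the claim. ∎

To match this bound, one must rule out laws that leave slowly and return quickly. This is done by averaging over the two signs of the initial error.

Axial followers $F_1,\dots,F_K$, with maps $I_k$ and parameters $q_k^*$, are said to form a *$(\lambda,b)$-chain* if the following two conditions hold.

- There are continuous functions $q_k(x_{k-1},x_k)$, defined near the origin, such that $q_k-q_k^*$ has the same sign as $x_k-\lambda x_{k-1}$.
- For each $\varsigma=\pm1$, every sufficiently small solution of
$$\dot x_k\in I_k(q_k)+\varsigma b,\qquad k=1,\dots,K,\qquad x_0\equiv0,\tag{10}$$
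comes from a collision-free solution of (1) with leader speed $b$ and $\max_i\|\tilde p_i(t)\|=\max_k|x_k(t)|$.

**Lemma 5.** Suppose that the law is admissible and regular, and that the formation contains a $(\lambda,b)$-chain of length $K$ with

$$\vartheta:=\frac{8\kappa}{\lambda(\beta-b)}<1.$$

Then

$$\liminf_{R\to0}\frac{T(R,b)}R\ \ge\ (1-\vartheta)^K\,\frac{\Lambda^K-1}{\kappa+b}.$$

*Proof:* Put $\gamma=(\beta-b)/2$, so that $\lambda\gamma\vartheta=4\kappa$. Fix $0<\varepsilon\le\gamma$ and a sign $\varsigma$. For $q$ near $q_k^*$, intersect $I_k(q)$ with

$$[\sigma_k^+-\varepsilon,\ \sigma_k^++\varepsilon],\qquad[-\sigma_k^--\varepsilon,\ \sigma_k^++\varepsilon],\qquad[-\sigma_k^--\varepsilon,\ -\sigma_k^-+\varepsilon]$$

in the cases $q<q_k^*$, $q=q_k^*$ and $q>q_k^*$, respectively. The restricted map has a closed graph and convex values. Its values are nonempty by regularity and, at $q_k^*$, by closedness of the graph of $I_k$.

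Solve (10) with the restricted maps and with $x_k(0)=\varsigma R$ for $k=1,\dots,K$. Then $y_k=\varsigma x_k$ satisfies the differential inequalities of Lemma 2, with $w=\lambda y_{k-1}$ and

$$\nu_k=\sigma_k^{\varsigma}+b-\varepsilon,\qquad c_k=\sigma_k^{-\varsigma}-b+\varepsilon.$$

Both numbers lie in $[\gamma,2\kappa]$. Define $T_0=0$ and

$$T_k=(1-\vartheta)\Big(1+\frac{\nu_k}{c_k}\Big)T_{k-1}+\frac R{c_k}.\tag{11}$$

The time $\bar t=\max_kT_k$ is proportional to $R$, and $|x_k|\le R+2\kappa\bar t$ up to that time. For small $R$, the solution therefore exists on $[0,\bar t]$ and stays where the restricted maps and the chain property apply.

We claim that $y_k(t)\ge\min\{R+\nu_kt,\ c_k(T_k-t)\}$ on $[0,\bar t]$. For $k=1$, this is Lemma 2 with $\tau=0$. Assume the claim for $k-1\ge1$, and let $t\le\tau=(1-\vartheta)T_{k-1}$. Since $\lambda\gamma\ge2\kappa$,

$$\lambda(R+\nu_{k-1}t)\ge R+\nu_kt.$$

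Since $T_{k-1}\ge R/(2\kappa)$,

$$\lambda c_{k-1}(T_{k-1}-t)\ge\lambda\gamma\vartheta\,T_{k-1}=4\kappa T_{k-1}\ge R+\nu_kt.$$

Thus $\lambda y_{k-1}(t)\ge R+\nu_kt$ on $[0,\tau]$, and Lemma 2 proves the claim for $k$.

In particular, $y_K>0$ on $[0,T_K)$, so $T(R,b)\ge T_K$. Expand (11), and let first $R\to0$ and then $\varepsilon\to0$. This yields

$$\liminf_{R\to0}\frac{T(R,b)}R\ge\frac{(1-\vartheta)^K}{\kappa-b}\sum_{j=1}^K\ \prod_{k=j+1}^K r_k^\varsigma,\qquad r_k^\varsigma=\frac{\sigma_k^++\sigma_k^-}{\sigma_k^{-\varsigma}-b}.\tag{12}$$

With $\bar\sigma_k=(\sigma_k^++\sigma_k^-)/2\le\kappa$,

$$\sqrt{r_k^+r_k^-}\ \ge\ \frac{2\bar\sigma_k}{\bar\sigma_k-b}\ \ge\ \Lambda .$$

Average (12) over the two signs. By the inequality of arithmetic and geometric means, the average of the $j$-th product is at least $\Lambda^{K-j}$. Summing the geometric series completes the proof. ∎

**Theorem 2.** Consider regular admissible laws in any dimension $d\ge2$, and let $D\ge1$. For leaders at rest,

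$$W_D(0)=\frac{2^D-1}{\kappa}.$$

For leader speeds at most $b$, where $0<b<\beta$,

$$\max\Big\{\frac{2^D-1}{\kappa},\ \frac{\Lambda^{\lceil D/2\rceil}-1}{\kappa+b}\Big\}\ \le\ W_D(b)\ \le\ \frac{\Lambda^D-1}{\kappa+b}.$$

*Proof:* Lemma 4 gives the upper bounds, and $W_D(b)\ge W_D(0)$ by definition. By Lemma 5, it remains to construct, for arbitrarily large $\lambda$ and within depth $D$, a $(\lambda,0)$-chain of length $D$ and a $(\lambda,b)$-chain of length $\lceil D/2\rceil$.

*Leaders at rest.* Place four leaders at $\pm e_1,\pm e_2$. Let $a_k=e_1$ for even $k$ and $a_k=e_2$ for odd $k$. For $k=1,\dots,D$, place two followers $F_k$ and $F_k'$ at $\lambda^ka_k$ and $-\lambda^ka_k$. Both observe the two agents at $\pm\lambda^{k-1}a_{k-1}$. In addition, $F_k$ observes the leader at $a_k$, and $F_k'$ observes the leader at $-a_k$. This formation of nested rhombi has depth $D$, and no triple of neighbors is collinear. Each $F_k$ is axial, with $q_k^*=\lambda$.

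Give $F_k$ the error $x_ka_k$, and give $F_k'$ the opposite error. Then $F_k$ measures $g(q_k)$, where

$$q_k=\frac{\lambda^k+x_k}{\lambda^{k-1}+x_{k-1}},\qquad q_k-\lambda=\frac{x_k-\lambda x_{k-1}}{\lambda^{k-1}+x_{k-1}}.$$

Hence $F_k$ satisfies (1) when (10) holds with $b=0$. So does $F_k'$, by Assumption 3 with $S=-I_d$. Small errors cause no collision, so $F_1,\dots,F_D$ form a $(\lambda,0)$-chain.

*Moving leaders.* Let $K=\lceil D/2\rceil$. Take the formation of Section III-A with $m=K-1$ and $\delta=0$. Make all apexes and posts leaders, and let $H_k^-$ observe $F_{k-1}$ instead of $H_k^+$. The depth becomes $2K-1\le D$. The desired positions remain distinct, because $\ell=\Delta+4/\mu$ and $0<4/\mu<\Delta$.

Lemma 3 still holds, since the new edge satisfies the mirror image of (6). For the same reason, the neighbors of $H_k^-$ are not collinear. A wing has error of norm $\sqrt2\mu|x_{k-1}|\le|x_{k-1}|$, and small errors cause no collision. By (3) and (4), the $K$ runners form a $(\lambda,b)$-chain.

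In both cases, apply Lemma 5 and let $\lambda\to\infty$. ∎

**Remark 3.** Lemma 4 also applies to the formations of Theorem 1, which have depth $3m+1$. On that family, the best value of $T(1,b)$ over all admissible laws is therefore $e^{\Theta(n)}$.

**Remark 4.** The first law of [1] is

$$u_i=-k_{i1}\sum_{j\in\mathcal N_i}P_{g_{ij}}\operatorname{sig}(P_{g_{ij}}g_{ij}^*)^\alpha-k_{i2}\,\beta\sum_{j\in\mathcal N_i}P_{g_{ij}}\operatorname{sign}(P_{g_{ij}}g_{ij}^*).$$

Here $0<\alpha<1$, $\operatorname{sig}(x)^\alpha=\operatorname{sign}(x)|x|^\alpha$ acts componentwise, $k_{i2}=\lambda_{\min}(M_i)^{-1/2}$ and $k_{i1}=k_{i2}^{1+\alpha}$. This law satisfies Assumption 3. It is not globally bounded, but it is bounded near the desired bearings.

On the nested rhombi, write $q=\cot\varphi$. Near $q^*$ one has $\lambda_{\min}(M_i)=2\sin^2\varphi$. The neighbor on the axis contributes no axial velocity. Through the sign term, each of the other two contributes $k_{i2}\beta\sin\varphi(\sin\varphi+\cos\varphi)$ toward the apparent target. The sig term vanishes as $q\to q^*$. Hence

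$$\sigma^\pm=\sqrt2\,\beta(\sin\varphi^*+\cos\varphi^*)\in[\beta,2\beta],\qquad \cot\varphi^*=\lambda.$$

For the rhombi, the proof of Lemma 5 uses the law only near the desired bearings, through its symmetry and these limits. It therefore applies with $\kappa=2\beta$. For $\lambda>16$, the law of [1] satisfies

$$\liminf_{R\to0}\frac{T(R,0)}{R}\ge\Big(1-\frac{16}\lambda\Big)^D\,\frac{2^D-1}{2\beta}.$$

## V. Numerical examples

The values below come from closed-form expressions rather than simulation.

### A. Example 1: Moving leaders

Take $\beta=2$ m/s, as in the simulations of [1], with $\kappa=3$ m/s, $b=1$ m/s and $\lambda=3$. Then $\mu=1/9$, $\ell=108$ m, and (7) gives $\bar\rho=5/3$. For $m=30$, the formation has $184$ agents, and every desired edge is shorter than $113$ m.

Displace the first follower by $1$ m. By (8), every admissible law has a solution that remains unsettled for at least $(5/3)^{30}/2\approx2.26\times10^6$ s, or about $26$ days. Along this solution, the last runner moves more than $2700$ km from its desired position. With the information described in Remark 1, half a second is enough.

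### B. Example 2: Leaders at rest

Apply the law (9) to the nested rhombi with $\lambda=3$. Displace the first pair outward by $R$, and start all other agents at their desired positions. Along the symmetric solution, pair $k\ge2$ moves outward at speed $\kappa$ until time $\frac34T_{k-1}$ and then returns at speed $\kappa$. Its settling time is $T_k=(3/2)^{k-1}R/\kappa$. For general $\lambda$, the factor per layer is $2\lambda/(1+\lambda)$, which tends to the base $2$ of Theorem 2.

## VI. Conclusions

For memoryless, mirror-symmetric bearing-only laws with a speed limit, the ability to track an unknown leader velocity forces an exponential worst-case settling time. Among regular laws that may use the desired distances, the optimal time for leaders at rest is exactly $(2^D-1)/\kappa$ per unit of initial error. For moving leaders, a factor of two remains between the lower and upper exponents. The proofs rely on mirror symmetry to keep each runner on its axis. They do not decide whether symmetry-breaking laws, or general laws with memory, can settle in polynomial time.

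## References

[1] M. H. Trinh and H.-S. Ahn, "Finite-time bearing-based maneuver of acyclic leader-follower formations," arXiv:2106.00951, 2021.

[2] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, no. 5, 2016.

[3] M. H. Trinh, S. Zhao, Z. Sun, D. Zelazo, B. D. O. Anderson, and H.-S. Ahn, "Bearing-based formation control of a group of agents with leader-first follower structure," *IEEE Trans. Autom. Control*, vol. 64, no. 2, 2019.

[4] S. Zhao, Z. Li, and Z. Ding, "Bearing-only formation tracking control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[5] T. T. Nguyen, D. V. Vu, T. V. Pham, and M. H. Trinh, "Bearing-constrained leader-follower formation of single-integrators with disturbance rejection: Adaptive variable-structure approaches," arXiv:2305.19353, 2023.

[6] Z. Song, L. Liu, and G. Feng, "Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication," arXiv:2609.29049, 2026.

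[7] T. Bouazza, Z. Tang, S. Berkane, and T. Hamel, "Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation," arXiv:2609.19106, 2026.

[8] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[9] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[10] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[11] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, no. 4, 1991.

[12] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

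[13] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Dordrecht: Kluwer, 1988.
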